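# An Arbitrarily Small Noise Mismatch Destroys the Acceleration of Stochastic Gradient Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Hamiltonian Monte Carlo (SGHMC) offsets gradient noise with friction. Because the noise covariance is unknown, one usually chooses a friction that dominates it and accepts a small bias. We ask whether the leftover noise can also change the speed of mixing. Let the potential be $m$-strongly convex and $L$-smooth. With an exact noise model, the dynamics converge at a dimension-free rate for every friction $\gamma$, and at the accelerated rate $\sqrt m$ when $\gamma\asymp\sqrt m$. We show that neither property is robust. For every $\gamma\le c(\sqrt L-\sqrt m)$, where $c$ is an absolute constant, Gaussian noise with constant covariance and arbitrarily small relative size $\delta>0$ can make the mixing time exponential in the dimension. This threshold does not depend on $\delta$ and is sharp up to the value of $c$. As a result, the best dimension-free rate drops from order $\sqrt m$ at $\delta=0$ to order $m/\sqrt L$ at every $\delta>0$. The proof builds into the potential a cascade of heat pumps that amplifies the mismatch.

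## 1. Introduction

SGHMC (Chen et al., 2014) combines minibatch gradients with the momentum of Hamiltonian Monte Carlo. Gradient noise heats the system, and a friction term removes the heat. When the two are matched exactly, the result is second-order Langevin dynamics with the correct stationary distribution. The benefit of momentum is then well understood: on strongly log-concave targets, low friction improves the dependence on the condition number by a square root, at a rate that does not depend on the dimension (Cao et al., 2023; Lu, 2026).

In practice the match is inexact. Chen et al. suggest ignoring the gradient noise once the friction dominates it. They bound the resulting bias under a mixing assumption and leave mixing rates for future work. It is natural to expect that a small mismatch moves the stationary distribution a little and leaves the speed of the sampler alone. For stochastic gradient Langevin dynamics (SGLD; Welling & Teh, 2011) with constant noise covariance, the contraction rate is indeed unchanged. The same is true of SGHMC at high friction, but high friction gives up the acceleration.

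In this paper we show that the expectation fails at low friction. We consider a very mild mismatch: the gradient noise is Gaussian and independent of the state, and it raises the temperature of half of the coordinates from $1$ to $1+\delta$. We construct smooth, strongly log-concave targets on which the dynamics have two metastable phases. A parameter whose posterior is symmetric, with bounded variance, stays at a distance of order $\sqrt d$ from zero for a time exponential in the dimension $d$, on a side determined by the initialization. The range of frictions in which this happens does not shrink as $\delta\to0$, and it reaches the high-friction regime up to an absolute factor.

The failure is already present in continuous time. To our knowledge, earlier work shows that synchronous coupling breaks down at low friction, but not that mixing of the continuous dynamics does.

## 2. SGHMC with an Inaccurate Noise Model

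The target is proportional to $e^{-U(\theta)}$. We write $\mathcal U_d(m,L)$ for the smooth potentials on $\mathbb R^d$ with $\nabla U(0)=0$, $mI\preceq\nabla^2U\preceq LI$, and bounded derivatives of every order at least two. With identity mass, friction $\gamma I$ and noise estimate $\hat B=0$, the continuous model of SGHMC is

$$
d\theta=r\,dt,\qquad dr=-\nabla U(\theta)\,dt-\gamma r\,dt+\mathcal N\big(0,\,2(\gamma I+B)\,dt\big). \tag{1}
$$

Here $B=\epsilon V/2$, where $\epsilon$ is the step size and $V$ is the covariance of the gradient noise. We always take $B$ to be constant, and we start in the ball

$$\mathcal K_d=\{(\theta,r): m|\theta|^2+|r|^2\le 20d\}.$$

When $B$ is diagonal, Eq. (1) describes $d$ coupled oscillators, the $i$th of which sits in a heat bath at temperature $1+B_{ii}/\gamma$. If all temperatures agree, the system settles into a tempered target. Otherwise heat keeps flowing between the baths, and the stationary distribution has no general formula.

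For $B=0$ and every $\gamma>0$, relative entropy decays at a dimension-free rate (Villani, 2009; Lu, 2026). In particular, for $\gamma=\sqrt m$ and $\pi\propto e^{-U(\theta)-|r|^2/2}$, Theorem 2.3 of Lu (2026) gives

$$
\mathrm{KL}(p_t\,\|\,\pi)\le \tfrac{13}{11}\,e^{-\sqrt m\,t/26}\,\mathrm{KL}(p_0\,\|\,\pi). \tag{2}
$$

For general $B$, one can drive two copies with the same noise. The following is essentially known (Dalalyan & Riou-Durand, 2020; Monmarché, 2023).

**Proposition 2.1.** *If $\gamma>\sqrt L-\sqrt m$, two solutions of Eq. (1) driven by the same noise approach each other exponentially fast, with rate and prefactor depending only on $m,L,\gamma$. For $\gamma=2\sqrt L$, the rate is at least $m/(2\sqrt L)$.*

*Proof.* The difference of positions solves $\ddot x+\gamma\dot x+H_tx=0$ with $mI\preceq H_t\preceq LI$. For $\alpha>0$, the form $Q=|\dot x+\gamma x/2|^2+\alpha^2|x|^2$ satisfies
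$$\dot Q\le-\big(\gamma-\alpha^{-1}\|(\alpha^2+\gamma^2/4)I-H_t\|\big)Q.$$
The bracket is positive if $(\alpha-\gamma/2)^2<m$ and $L<(\alpha+\gamma/2)^2$, which holds for $\alpha$ slightly below $\gamma/2+\sqrt m$. For $\gamma=2\sqrt L$, take $\alpha=\sqrt L$. ∎

Leimkuhler et al. (2023) prove contraction for stochastic gradient integrators when $\gamma\gtrsim\sqrt L$. Monmarché (2023) shows that pathwise contraction requires high friction, but Eq. (2) shows that a process can mix rapidly without it. Exponential convergence to non-equilibrium steady states is known in fixed dimension (Iacobucci et al., 2019; Monmarché, 2025). Bou-Rabee (2026) and Sharma (2026) rule out acceleration for standard discretizations, using the heavy-ball cycles of Goujaud et al. (2023). Those cycles are an effect of the step size. They cannot occur in the noiseless version of Eq. (1), which dissipates energy.

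## 3. SGHMC at Low Friction

Let $P$ be the projection onto the last $\lfloor d/2\rfloor$ coordinates.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<m<L$, $0<\gamma\le c(\sqrt L-\sqrt m)$, $0<\delta\le1$, and $B=\delta\gamma P$. There is $a>0$ such that for every sufficiently large $d$ one can find $U\in\mathcal U_d(m,L)$ and starting points $z_+,z_-\in\mathcal K_d$ for which the solution of Eq. (1) satisfies*
$$
\mathbb P_{z_\pm}\big(\pm\theta_1(t)\ge a\sqrt d\ \text{ for all }0\le t\le e^{ad}\big)\ge 1-e^{-ad}.
$$
*Under the target, $\theta_1$ is symmetric about zero and has variance at most $1/m$.*

Until time $e^{ad}$, the two laws are at total variation distance at least $1-2e^{-ad}$. The process therefore mixes exponentially slowly even to its own, biased, stationary distribution. By Proposition 2.1, the friction threshold is sharp up to the constant $c$.

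Call a rate $\lambda$ *attainable at tolerance $\delta$* if there are a friction $\gamma$ and a polynomial $A$ such that the transition kernel of Eq. (1) satisfies
$$W_2\big(p_t(z,\cdot),p_t(z',\cdot)\big)\le A(d)\,e^{-\lambda t}$$
for all $d$, $U\in\mathcal U_d(m,L)$, $0\preceq B\preceq\delta\gamma I$, $z,z'\in\mathcal K_d$ and $t\ge0$. Let $\lambda^*(\delta)$ be the supremum of these rates.

**Corollary 3.1.** *Up to absolute constants, $\lambda^*(0)\asymp\sqrt m$, while $\lambda^*(\delta)\asymp m/\sqrt L$ for every $\delta>0$.*

The corollaries and Proposition 3.1 below are proved in the Supplementary Material.

### 3.1 A Block That Overreacts

The main step is to find a system of fixed dimension whose stationary distribution responds very strongly to a small tilt of the potential.

**Proposition 3.1.** *There is an absolute constant $c_1>0$ such that the following holds for $0<\rho<1/2$, $0<\gamma\le c_1\rho$ and $0<\delta\le1$. There exist a dimension $d_0$, a diagonal projection $P_0$, functions $u,f$ on $\mathbb R^{d_0}$, and numbers $h\in(0,1]$ and $s_0>0$ with these properties.*

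*(a) We have $u\in\mathcal U_{d_0}(1-\rho/2,1+\rho/2)$. The function $f$ and its derivatives of every order are bounded, and $\nabla f(0)=0$. Reversing the sign of one particular coordinate preserves $u$ and negates $f$.*

*(b) We have $h\sup\|\nabla^2f\|\le\rho/4$ and $(2h/s_0)(1+\sup|\nabla f|^2)\le\rho/4$.*

*(c) Every stationary distribution of Eq. (1) with potential $u-hf$ and $B=\delta\gamma P_0$ satisfies $\mathbb Ef>3s_0$.*

No such block exists when $\delta=0$. In that case the Brascamp–Lieb inequality gives $\mathbb Ef\le2h\sup|\nabla f|^2$, which contradicts (b) and (c).

Intuitively, the sensitivity comes from resonance. Take two oscillators whose inverse temperatures differ by $\beta$ and whose frequencies differ by about $\gamma$. A coupling of size $h\ll\gamma$ correlates them by an amount of order $h|\beta|/\gamma$. Using the baths directly gives $|\beta|\asymp\delta$, which suffices only when $\gamma\lesssim\delta\rho$.

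To remove the dependence on $\delta$, we amplify $\beta$. Couple an oscillator $x$ to a product $y_1y_2z_1z_2z_3$. Give $x,y_1,y_2$ frequency $1$, and give the $z_i$ nearby frequencies that sum to $3$. Suppose that the $z_i$ have inverse temperature $1$ and the $y_i$ have inverse temperature $1+\beta$. Resonant exchange of energy then drives $x$ toward inverse temperature $1-2\beta$. After $O(\log(2/\delta))$ such stages, the difference has constant size.

This extrapolation is the "virtual temperature" behind absorption refrigerators (Brunner et al., 2012; Nimmrichter et al., 2017), and concatenated machines of this kind appear in Silva et al. (2016). Our task is to realize arbitrarily many stages rigorously inside one potential, with a Hessian bound that does not grow with their number.

### 3.2 From Sensitivity to Metastability

We now let many blocks tilt one another, as in the Curie–Weiss model.

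*Proof of Theorem 3.1.* Let $\omega_0^2=(L+m)/2$ and $\rho=(L-m)/(2(L+m))$. Multiplying positions and time by $\omega_0$ divides the Hessian by $\omega_0^2$ and divides $\gamma$ and $B$ by $\omega_0$. In these units $\gamma\le3c\rho$, and it suffices to achieve $\|\nabla^2U-I\|\le\rho$ and $|z_\pm|^2\le20d$. Set $c=c_1/3$ and take the block of Proposition 3.1.

Let $n=\lfloor d/(4d_0)\rfloor$. Among the coordinates other than $\theta_1$, choose disjoint blocks $\theta^1,\dots,\theta^n$ on each of which $P$ acts as $P_0$. Call the remaining coordinates $\theta'$. Choose a smooth even function $\Psi$ with $\Psi'=h$ on $[s_0,\infty)$ and $0\le\Psi''\le2h/s_0$. Define

$$
s(\theta)=\frac{\theta_1}{\sqrt n}+\frac1n\sum_{i=1}^nf(\theta^i),\qquad
U(\theta)=\frac{\theta_1^2+|\theta'|^2}{2}+\sum_{i=1}^nu(\theta^i)-n\Psi(s(\theta)).
$$

By (b),
$$\|\nabla^2(n\Psi(s))\|\le h\sup\|\nabla^2f\|+(2h/s_0)(1+\sup|\nabla f|^2)\le\rho/2.$$
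Thus $U\in\mathcal U_d(1-\rho,1+\rho)$. Negating $\theta_1$ and the particular coordinate of every block preserves $U$. Negating their momenta as well preserves the dynamics. This symmetry and the Brascamp–Lieb inequality give the statement about the target, and it remains to find $z_+$.

Let $U^+$ be obtained from $U$ by replacing $\Psi(s)$ with $hs$. Then $\nabla U=\nabla U^+$ on $\{s\ge s_0\}$. Under $U^+$ the blocks are uncoupled and have potential $u-hf$, while $\theta_1-h\sqrt n$ is a linear oscillator. Each block has a stationary distribution by the Krylov–Bogolyubov theorem, because its drift is a stable linear map plus a bounded Lipschitz function. Start the $U^+$ process in a product of stationary distributions, using the same one for all blocks.

By (c) and continuity of paths, there is $t_0>0$, independent of $n$, with
$$\mathbb E\inf_{t\le t_0}f(\theta^i(t))>3s_0.$$
Apply Hoeffding's inequality to these independent infima. It shows that $n^{-1}\sum_if(\theta^i(t))\ge2s_0$ throughout $[0,t_0]$, except with probability at most $\exp(-ns_0^2/(2\sup f^2))$. By the tail bound for the supremum of a Gaussian process, $\theta_1\ge h\sqrt n/2$ throughout $[0,t_0]$, except with probability exponentially small in $n$.

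By stationarity and a union bound, there is $a>0$ such that both inequalities hold until time $e^{ad}$, except with probability at most $e^{-ad}/2$. On that event $s>s_0$, so the path also solves Eq. (1) for $U$.

Finally, stationarity of the energy, of $|\theta|^2$ and of $\theta\cdot r$ gives
$$\mathbb E\,\theta\cdot\nabla U^+=\mathbb E|r|^2=\operatorname{tr}(I+\delta P)\le2d.$$
Since $\theta\cdot\nabla U^+\ge|\theta|^2/2-h\sqrt n\,\theta_1$, we obtain $\mathbb E(|\theta|^2+|r|^2)\le7d$. Two applications of Markov's inequality, with $7/20+1/2<1$, give a point $z_+$ with $|z_+|^2\le20d$ and failure probability at most $e^{-ad}$. Decreasing $a$ and restoring the units completes the proof. ∎

### 3.3 Implications for SGHMC in Practice

The proof uses only a property of one finite block, so it transfers to the algorithm of Chen et al. without momentum resampling:

$$
\theta\leftarrow\theta+\epsilon r,\qquad r\leftarrow r-\epsilon\nabla\tilde U(\theta)-\epsilon\gamma r+\mathcal N(0,2\epsilon\gamma I). \tag{3}
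$$

**Corollary 3.2.** *In the setting of Theorem 3.1, there is $\epsilon_0>0$, independent of $d$, with the following property. For $\epsilon\le\epsilon_0$, the conclusion of the theorem holds for Eq. (3) with $\nabla\tilde U=\nabla U+\mathcal N(0,2B/\epsilon)$ and with $t$ counting steps.*

These are worst-case results. The size of the block comes from compactness arguments, so we obtain no explicit bound on $a$ or on the dimension at which the effect begins. When $\gamma\le c'\delta(\sqrt L-\sqrt m)$ for a small absolute $c'$, no amplification is needed: by Lemma B.1, a block of two coordinates suffices.

#### Connection to First-order Langevin Dynamics

With the same temperatures, the continuous model of SGLD is $d\theta=-\nabla U\,dt+\mathcal N(0,2(I+\delta P)dt)$. Two copies driven by the same noise contract at rate $m$. SGLD therefore forgets its initialization in time $O(\log d)$ on the very targets where low-friction SGHMC needs exponential time.

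## 4. Conclusion

Making the friction large relative to the gradient noise does not by itself protect the mixing of SGHMC. A dimension-free guarantee that tolerates any fixed relative error in the noise model requires friction of order at least $\sqrt L-\sqrt m$, and this removes the acceleration. It would be useful to know how large the dimension must be as a function of $\delta$, and whether thermostats that adapt the friction avoid the obstruction.

---

# Supplementary Material

## A. Background on Response Functions

We describe a subsystem by its covariance and its response to forces, as in generalized Langevin equations (Zwanzig, 1973). Its departure from the fluctuation–dissipation relation serves as a thermometer (Cugliandolo et al., 1997).

**Conventions.** Fix a small absolute constant $\eta>0$ and put $\Delta=\eta^2\rho$. The letter $K$ and the notation $O(\cdot)$ involve absolute constants that do not depend on $\eta$. We choose $c_1$ after $\eta$, so $\gamma/\Delta$ may be assumed as small as we wish in terms of $\eta$. In particular, $\gamma\le\eta^2\Delta$. The letter $A$ denotes a constant that may depend on everything except the steady state and the parameter being sent to a limit. For a stationary process, $\|x\|^2=\mathbb Ex(0)^2$ and $(R*x)(t)=\int_0^\infty R(s)x(t-s)\,ds$.

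**Definition A.1.** A *cell* is a pair $(R,C)$, where $R\in C^1[0,\infty)$ satisfies $R(0)=0$ and $R,R'\in L^1$, and $C$ is a twice continuously differentiable stationary covariance function. Its *defect* is $E=R+C'$ on $[0,\infty)$.

**Definition A.2.** A *network* consists of finitely many cells $(R_i,C_i)$ and a smooth interaction $\Phi$ whose derivatives of every order are bounded. A *steady state* is a jointly stationary continuous process $(\theta,X)$ such that the $X_i$ are independent centered Gaussian processes with covariances $C_i$, and
$$\theta_i=X_i-R_i*\partial_i\Phi(\theta). \tag{4}$$

We require neither uniqueness nor adaptedness of steady states.

The *oscillator* with frequency $b$ and temperature $\tau$ is the cell given for $t\ge0$ by
$$
R(t)=e^{-\gamma t/2}\frac{\sin bt}{b},\qquad C(t)=\tau e^{-\gamma t/2}\operatorname{Re}\frac{e^{ibt}}{b(b+i\gamma/2)}. \tag{5}
$$
Its defect is $(1-\tau)R$. We call it *cold* if $\tau=1$ and *hot* if $\tau=1+\delta$.

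Consider Eq. (1) with temperatures $\tau_i$ and potential $\sum_i(b_i^2+\gamma^2/4)\theta_i^2/2+\Phi(\theta)$. By variation of constants, every stationary solution gives a steady state of the corresponding network of oscillators.

**Product statistics.** Take between two and five cells, and numbers $v_l\ge1/2$ such that $\bar C_l=C_l/v_l$ satisfies $|\bar C_l|\le2$. Define
$$\varphi(y)=\prod_l\eta^{-1}e^{\eta^2\bar C_l(0)/2}\sin(\eta y_l/\sqrt{v_l}).$$
This function and its derivatives of every order are bounded. Also $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $|\nabla\varphi|\le K\eta^{-4}$.

Let $Y$ be the vector of independent Gaussian processes of the cells. Then $\mathbb E\varphi(Y(0))=0$. Set
$$C_\varphi(t)=\mathbb E\,\varphi(Y(t))\varphi(Y(0)),\qquad R_\varphi(t)=\sum_lR_l(t)\,\mathbb E\,\partial_l\varphi(Y(t))\,\partial_l\varphi(Y(0)).$$
With $S(x)=\eta^{-2}\sinh(\eta^2x)$, Gaussian integration gives
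$$
C_\varphi=\prod_lS(\bar C_l),\qquad R_\varphi=\sum_l\frac{R_l}{v_l}S'(\bar C_l)\prod_{j\ne l}S(\bar C_j). \tag{6}
$$
Thus $(R_\varphi,C_\varphi)$ is a cell. Its defect $E_\varphi$ is given by the second formula with $E_l$ in place of $R_l$. For $|x|\le2$, we have $S(x)=x(1+O(\eta^4))$, $S'(x)=1+O(\eta^4)$ and $S''(x)=O(\eta^4)$.

**Definition A.3.** Let $0<|\beta|\le1$. A cell is *$\beta$-tuned* if $v=C(0)\ge1/2$ and there are $\Gamma\in[\gamma,11\gamma]$ and $\Omega$ with $|\Omega-1|\le\eta^2\Delta$ such that, for all $t\ge0$,
$$|C'|\le2v,\qquad |E|\le 2v|\beta|,\qquad|E'|\le2v|\beta|,$$
$$\big|C/v-e^{-\Gamma t/2}\cos\Omega t\big|\le\eta^2,\qquad\big|E/v-\beta e^{-\Gamma t/2}\sin\Omega t\big|\le\eta^2|\beta|.$$

Such a cell resembles an oscillator at inverse temperature $1+\beta$. By Eq. (5), the hot oscillator of frequency $1$ is $\beta_0$-tuned, with
$$\Gamma=\gamma,\qquad\Omega=1,\qquad\beta_0=-\frac{\delta(1+\gamma^2/4)}{1+\delta}.$$
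In product statistics, we take $v_l=C_l(0)$ for the tuned input cells and $v_l=1$ for the others.

## B. Sensitivity of a Tuned Cell

**Lemma B.1.** *For every $\beta$-tuned cell there is a cold oscillator, with frequency $b\in[1-\Delta,1+\Delta]$, for which the following holds. Let $f$ be the product statistic of the two cells. There is $\chi\ge|\beta|/(30\gamma)$ such that, for $0<h\le1$, every steady state with $\Phi=-hf$ satisfies $|\mathbb Ef-h\chi|\le Ah^2$.*

*Proof.* Eq. (4) gives $|\theta-X|\le Ah$. Substituting this back shows that $\theta_l-X_l$ equals $hR_l*\partial_lf(X)$ up to an error of at most $Ah^2$. Taylor's formula then gives the expansion, with
$$\chi=\int_0^\infty R_f=C_f(0)+\int_0^\infty E_f.$$
Put $\mu=(\Gamma+\gamma)/2\le6\gamma$ and $b=\Omega-\mu\operatorname{sgn}\beta$. The cold oscillator has no defect, so
$$E_f(t)=\beta e^{-\mu t}\sin\Omega t\cos bt+O(\eta^2|\beta|e^{-\gamma t/2}).$$
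The integral of the first term is
$$\frac\beta2\left[\frac{\Omega-b}{\mu^2+(\Omega-b)^2}+\frac{\Omega+b}{\mu^2+(\Omega+b)^2}\right]=\frac{|\beta|}{4\mu}+O(|\beta|).$$
Since $C_f(0)\ge0$, we obtain $\chi\ge(1/24-K\eta^2)|\beta|/\gamma$. ∎

## C. Amplifying the Mismatch

**Band cells.** For $b\in\{1+2\Delta,\,1-4\Delta\}$, average the cold pairs in Eq. (5) uniformly over frequencies in $[b-\Delta,b+\Delta]$. The resulting cell $(R^b,C^b)$ has zero defect. With $\operatorname{sinc}x=\sin x/x$, it satisfies
$$
|R^b(t)|+|C^b(t)|\le\frac K{1+\Delta t},\qquad|C^b(t)-\cos bt\,\operatorname{sinc}\Delta t|\le K\eta^2. \tag{7}
$$
The first bound follows by integrating by parts in the frequency. For the second, the denominator in Eq. (5) is $1+O(\Delta)$, and $(1-e^{-\gamma t/2})|\operatorname{sinc}\Delta t|\le\gamma/\Delta$.

Because of the factor $e^{-\gamma t/2}$, Riemann sums for these averages converge uniformly in $t$, even after multiplication by $1+\Delta t$. We fix a *finite* average that satisfies Eq. (7) with $K$ doubled, and call it the *band cell* at $b$.

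**One stage.** Given a $\beta$-tuned cell, let $\varphi$ be the product statistic of two copies of it and three band cells, at $1+2\Delta$, $1+2\Delta$ and $1-4\Delta$. Put $g^2=768\gamma\Delta/\pi$ and $k=1+\gamma^2/4$. Define
$$\Sigma(\omega)=g^2\int_0^\infty R_\varphi e^{i\omega t}dt,\qquad D(\omega)=k-\omega^2-i\gamma\omega-\Sigma(\omega),$$
$$N(\omega)=2\gamma+2g^2\int_0^\infty C_\varphi\cos\omega t\,dt,\qquad J(\omega)=g^2\int_0^\infty E_\varphi\sin\omega t\,dt.$$
Let $R^\circ$ be the response of the oscillator of frequency $1$. Coupling a cold oscillator of that frequency linearly to the cell $(R_\varphi,C_\varphi)$, with strength $g$, produces the following cell.

**Lemma C.1.** *Suppose $|\beta|\le\eta$. The formulas*
$$\int_0^\infty R^+(t)e^{i\omega t}dt=\frac1{D(\omega)},\qquad C^+(t)=\frac1\pi\int_0^\infty\frac{N(\omega)}{|D(\omega)|^2}\cos\omega t\,d\omega$$
*define a $\beta^+$-tuned cell with $\frac32|\beta|\le|\beta^+|\le2|\beta|$. Moreover,*
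$$g^2\|R_\varphi\|_{L^1}\le K\gamma,\qquad\omega\operatorname{Im}\Sigma(\omega)\ge-\gamma/4\quad(\omega\in\mathbb R). \tag{8}$$

*Proof.* **Step 1: uniform bounds.** Definition A.3 gives $|R|\le4v$. Together with Eqs. (6) and (7), it yields
$$|C_\varphi|+|R_\varphi|\le K(1+\Delta t)^{-3},\qquad|E_\varphi|+|E_\varphi'|\le K|\beta|(1+\Delta t)^{-3}.$$
Hence, for real $\omega$,
$$
\begin{gathered}
|\Sigma|\le K\gamma,\qquad2\gamma\le N\le K\gamma,\qquad(1+|\omega|)|J|\le K\gamma|\beta|,\\
|\Sigma'|+|N'|\le K\gamma/\Delta,\qquad|J'|\le K\gamma|\beta|/\Delta.
\end{gathered} \tag{9}
$$
The lower bound on $N$ holds because $C_\varphi$ is a covariance. The bound on $\omega J$ uses one integration by parts. Another integration by parts, using $R_\varphi=E_\varphi-C_\varphi'$, gives
$$-\operatorname{Im}D=\gamma\omega+\operatorname{Im}\Sigma=\omega N/2+J. \tag{10}$$
Thus $\omega\operatorname{Im}\Sigma\ge\omega J\ge-K\gamma\eta$, and Eq. (8) follows.

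**Step 2: the resonance.** Definition A.3 implies that $C/v-\cos t$ and $E/(v\beta)-\sin t$ are both $O(\eta^2(1+\Delta t))$. Therefore
$$C_\varphi=w(t)\cos^2t+O\big(\eta^2(1+\Delta t)^{-2}\big),$$
$$E_\varphi=2\beta\,w(t)\sin t\cos t+O\big(\eta^2|\beta|(1+\Delta t)^{-2}\big),$$
where
$$
\begin{aligned}
w(t)&=\cos^2((1+2\Delta)t)\cos((1-4\Delta)t)\operatorname{sinc}^3\Delta t\\
&=\big[\tfrac14\cos3t+\tfrac12\cos((1-4\Delta)t)+\tfrac14\cos((1+8\Delta)t)\big]\operatorname{sinc}^3\Delta t.
\end{aligned}
$$
The integral $\int_0^\infty\cos\lambda t\,\operatorname{sinc}^3\Delta t\,dt$ equals $3\pi/(8\Delta)$ at $\lambda=0$ and vanishes for $|\lambda|\ge3\Delta$. Consequently,
$$\int_0^\infty w\cos t\,dt=0,\qquad g^2\int_0^\infty w\cos3t\,dt=36\gamma.$$
Using $4\cos^3t=3\cos t+\cos3t$ and $4\sin^2t\cos t=\cos t-\cos3t$, we obtain
$$N(1)=(20+O(\eta^2))\gamma,\qquad J(1)=-(18+O(\eta^2))\beta\gamma.$$
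Define
$$\beta^+=\frac{2J(1)}{N(1)},\qquad\Gamma^+=\frac{N(1)}2+J(1),\qquad\Omega^+=1-\frac{\operatorname{Re}\Sigma(1)}2.$$
Then $\beta^+=-(9/5+O(\eta^2))\beta$, $\Gamma^+=(10+O(\eta))\gamma$, and $|\Omega^+-1|\le K\gamma\le\eta^2\Delta$. All three lie in the required ranges.

**Step 3: the new pair is a cell.** For $s\in[0,1]$, let $D_s=k-\omega^2-i\gamma\omega-s\Sigma$. For real $\omega$ we have $\operatorname{Re}D_s=1-\omega^2+O(\gamma)$. On $[1/2,2]$, Eqs. (9) and (10) also give $-\operatorname{Im}D_s\ge\gamma\omega-|J|\ge\gamma/4$. Since $|D_s|$ is even,
$$|D_s(\omega)|^2\ge\big((1-\omega^2)^2+\gamma^2\big)/K\qquad(\omega\in\mathbb R). \tag{11}$$
In the upper half-plane, $\Sigma$ is bounded and analytic, and $D_0$ has no zeros. By the argument principle, $D=D_1$ has no zeros in the closed upper half-plane.

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Ch. 2): if $\kappa\in L^1[0,\infty)$ and $1-\hat\kappa$ has no zeros in that closed half-plane, then $(1-\hat\kappa)^{-1}=1+\hat G$ for some $G\in L^1[0,\infty)$. Here $\hat\kappa(\omega)=\int_0^\infty\kappa\, e^{i\omega t}dt$. Apply it to $\kappa=g^2R^\circ*R_\varphi$, for which $1-\hat\kappa=D/D_0$. Then
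$$R^+=R^\circ+G*R^\circ$$
has transform $1/D$ and the regularity required of a cell. By Eq. (11), $C^+$ is twice continuously differentiable. Fourier inversion and Eq. (10) give the defect
$$E^+(t)=\frac2\pi\int_0^\infty\frac{J(\omega)}{|D(\omega)|^2}\sin\omega t\,d\omega.$$

**Step 4: the new cell is tuned.** Let $H$ be either $N/N(1)$ or $J/J(1)$. For $\omega=1+\gamma x\ge0$, Eqs. (9) and (11) give
$$\frac{D(\omega)}\gamma=\frac{-2(\omega-\Omega^+)-i\Gamma^+}\gamma+O\Big(\frac\gamma\Delta(1+x^2)\Big),\qquad H(\omega)=1+O\Big(\frac\gamma\Delta|x|\Big),$$
$$\frac{(1+\omega)\gamma^2|H(\omega)|}{|D(\omega)|^2}\le\frac K{1+x^2}.$$
Let $\ell$ be the Cauchy density with center $\Omega^+$ and scale $\Gamma^+/2$. Use the first two estimates for bounded $x$ and the third for the tails. For $j\in\{0,1\}$, this shows that
$$\int_{\mathbb R}\left|\frac{2\Gamma^+\omega^jH(\omega)}{\pi|D(\omega)|^2}\mathbf 1_{\omega>0}-\ell(\omega)\right|d\omega=o(1)\qquad\text{as }\gamma/\Delta\to0,$$
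uniformly over $\rho$, $\beta$ and the input cell.

The characteristic function of $\ell$ is $e^{i\Omega^+t-\Gamma^+|t|/2}$. It follows that $v^+=C^+(0)=(1+o(1))N(1)/(2\Gamma^+)\ge1/2$ and that, uniformly in $t\ge0$,
$$\frac{C^+}{v^+}=e^{-\Gamma^+t/2}\cos\Omega^+t+o(1),\qquad\frac{E^+}{v^+\beta^+}=e^{-\Gamma^+t/2}\sin\Omega^+t+o(1).$$
The case $j=1$ bounds the derivatives of both ratios by $1+o(1)$. Taking $\gamma/\Delta$ small verifies Definition A.3. ∎

The required smallness of $\gamma/\Delta$ does not depend on $\beta$. We can therefore iterate the lemma as often as needed at one fixed friction.

## D. Proof of Proposition 3.1

Start from the hot oscillator, which we call level $0$. Apply Lemma C.1 until reaching a $\beta$-tuned cell with $\eta<|\beta|\le1$. This takes $O(\log(2/\delta))$ stages, possibly none.

Apply Lemma B.1 to the last cell, and mark the two coordinates on which $f$ depends. Fix $h\in(0,1]$ so small that $h\sup\|\nabla^2f\|\le\rho/4$ and every steady state has $\mathbb Ef>h\chi/2$. Put $s_0=h\chi/6$. Then
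$$(2h/s_0)(1+\sup|\nabla f|^2)\le K\eta^{-9}\gamma\le\rho/4,$$
which proves (b).

Call a network containing the marked coordinates *polarized* if every steady state has $\mathbb Ef>3s_0$. Our network of two cells is polarized. We will replace its cells by oscillators, working from the highest level downward and preserving polarization.

We use two elementary facts about limits. First, stationary processes with $\|x\|+\|\dot x\|$ uniformly bounded are tight for locally uniform convergence. After passing to a subsequence and using Skorokhod's representation, we may assume almost sure convergence. Second, suppose that stationary processes $p_n$ converge to $p$ in this sense and $\sup_n\|p_n\|<\infty$. Then $(R*p_n)(t)\to(R*p)(t)$ in $L^1$ for every $R\in L^1$, by uniform integrability and dominated convergence. We may thus pass to the limit in Eq. (4).

Fix a smooth odd function $\zeta$ with $\zeta(x)=x$ on $[-1,1]$, $|\zeta'|\le1$, and $\zeta'$ compactly supported. Let
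$$\psi(x,F)=\Lambda^2\zeta(x/\Lambda)\zeta(F/\Lambda).$$
Then $|\partial_x\psi|\le|F|$, $|\partial_F\psi|\le|x|$, and $\|\nabla^2\psi\|\le K$, uniformly in $\Lambda$.

**Lemma D.1.** *Suppose that a coordinate $x$ of a polarized network has the cell $(R^+,C^+)$ of Lemma C.1. Replace that cell by the cold oscillator of frequency $1$, add a coordinate $F$ with cell $(R_\varphi,C_\varphi)$, and add $g\psi(x,F)$ to the interaction. For large $\Lambda$, the new network is polarized.*

*Proof.* Let $\Phi$ be the old interaction. In a steady state of the new network, put $p=\partial_F\psi(x,F)$ and $q=-g\,\partial_x\psi(x,F)$. Writing $X$ and $\Xi$ for the Gaussian processes of $x$ and $F$, we have
$$x=x_0+w,\qquad x_0=X-R^\circ*\partial_x\Phi,\qquad w=R^\circ*q,\qquad F=\Xi-gR_\varphi*p.$$
Here $\|x_0\|+\|\dot x_0\|\le A$ and $\|p\|\le\|x\|$. By Eq. (8), $\|q\|\le g\|F\|\le A+K\gamma\|x\|$.

We first bound $\|x\|$ uniformly in $\Lambda$. Let $\nu$ be the spectral measure of $t\mapsto\mathbb Ep(0)p(t)$. By Eq. (8),
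$$g^2\,\mathbb E\,p\,(R_\varphi'*p)=\int\omega\operatorname{Im}\Sigma(\omega)\,\nu(d\omega)\ge-\frac\gamma4\|x\|^2.$$
Stationarity of $\psi(x,F)$ gives $\mathbb Eq\dot x=g\,\mathbb Ep\dot F$. Since $\dot F=\dot\Xi-gR_\varphi'*p$, it follows that
$$\mathbb Eq\dot x\le A\|x\|+\frac\gamma4\|x\|^2.$$
Next, $w$ solves $\ddot w+\gamma\dot w+kw=q$. Multiplying by $\dot w$ and by $w$ and taking expectations gives
$$\gamma\|\dot w\|^2=\mathbb Eq\dot w,\qquad k\|w\|^2=\|\dot w\|^2+\mathbb Eqw.$$
Combining these estimates with $w=x-x_0$ and $k\ge1$ yields
$$\|w\|^2\le(1/4+K\gamma)\|x\|^2+A(1+\|x\|).$$
Since $\|x\|\le\|w\|+A$, we conclude that $\|x\|\le A$. All forces are therefore bounded in $L^2$. By Eq. (4), so are all coordinates and their derivatives.

Suppose that steady states with $\mathbb Ef\le3s_0$ exist along a sequence $\Lambda\to\infty$. A subsequential limit satisfies the old equations for the other coordinates, together with
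$$x=X-R^\circ*(\partial_x\Phi+gF),\qquad F=\Xi-gR_\varphi*x.$$
Eliminate $F$ and apply the kernel $G$ from the proof of Lemma C.1. This gives
$$x=X^+-R^+*\partial_x\Phi,\qquad X^+=Z+G*Z,\qquad Z=X-gR^\circ*\Xi.$$
The process $X^+$ is Gaussian and independent of the other Gaussian processes of the old network. Its spectral density is $N/|D|^2$, so its covariance is $C^+$. We have found a steady state of the old network with $\mathbb Ef\le3s_0$, which is a contradiction. ∎

**Lemma D.2.** *Suppose that an unmarked coordinate $F$ of a polarized network has cell $(R_\varphi,C_\varphi)$. Replace it by $M$ groups $y^1,\dots,y^M$, each consisting of copies of the five cells that define $\varphi$. In the interaction, replace $F$ by*
$$F_M=M^{-1/2}\sum_{i=1}^M\varphi(y^i).$$
*For large $M$, the new network is polarized.*

*Proof.* In a steady state, let $p$ be $\partial_F\Phi$ evaluated at $F_M$ and the other coordinates. Then $|p|\le A$, and
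$$y^i_l=Y^i_l-M^{-1/2}R_l*\big(p\,\partial_l\varphi(y^i)\big).$$
Thus $y^i-Y^i$ and its time derivative are bounded by $AM^{-1/2}$.

Put $\Xi_M=M^{-1/2}\sum_i\varphi(Y^i)$. By Taylor's formula, up to an error of at most $AM^{-1/2}$,
$$F_M(t)=\Xi_M(t)-\sum_l\int_0^\infty R_l(s)\,p(t-s)\,\frac1M\sum_i\partial_l\varphi(Y^i(t))\,\partial_l\varphi(Y^i(t-s))\,ds.$$
The inner average has bounded independent summands, so it is within $AM^{-1/2}$ of its mean in $L^2$. Since $p$ is bounded,
$$\|F_M-\Xi_M+R_\varphi*p\|\le AM^{-1/2}. \tag{12}$$

The bounds on $y^i-Y^i$ also give $\|F_M-\Xi_M\|+\|\dot F_M-\dot\Xi_M\|\le A$. The norms $\|\Xi_M\|$ and $\|\dot\Xi_M\|$ do not depend on $M$. Hence $F_M$, $\Xi_M$, and the remaining old coordinates with their Gaussian processes are jointly tight.

The process $\Xi_M$ is independent of those Gaussian processes. By the central limit theorem, it converges to a centered Gaussian process with covariance $C_\varphi$. By Eq. (12), every subsequential limit is a steady state of the old network. Steady states with $\mathbb Ef\le3s_0$ therefore cannot exist for arbitrarily large $M$. ∎

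**Completing the construction.** Lemmas D.1 and D.2 replace one cell of level $j\ge1$ by a cold oscillator, finitely many cells of level $j-1$, and finitely many band cells. After finitely many replacements, only oscillators and band cells remain.

A band cell is an average of some number $n_0$ of cold oscillators. Replace its coordinate $z$ by these oscillators, and substitute $z=n_0^{-1/2}\sum_jz_j$ in the interaction. Summing Eq. (4) over $j$ recovers the equation for $z$ exactly, so polarization is preserved.

We now have a polarized network of oscillators with frequencies $b_i$ satisfying $|b_i-1|\le5\Delta$. Let $P_0$ project onto the hot coordinates, and define
$$u(\theta)=\frac12\sum_i(b_i^2+\gamma^2/4)\theta_i^2+\sum_{\text{replacements}}g\,\psi(x,F_M),$$
where each replacement has its own $\Lambda$, $M$ and $\varphi$. Property (c) follows from polarization.

For (a), the groups are disjoint, so
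$$|\nabla F_M|\le\sup|\nabla\varphi|\le K\eta^{-4},\qquad\|\nabla^2F_M\|\le M^{-1/2}\sup\|\nabla^2\varphi\|.$$
The band substitution does not increase these norms. Also $|\partial_F\psi|\le K\Lambda$. In each replacement we choose $M$ after $\Lambda$, so we can ensure that the Hessian of $g\psi(x,F_M)$ has norm at most $K\eta^{-8}g$.

Each coordinate occurs in at most two of these terms, once as $x$ and once inside an $F_M$. Regardless of the number of levels, we therefore have
$$\|\nabla^2u-I\|\le K\Delta+K\eta^{-8}\sqrt{\gamma\Delta}\le\rho/2.$$
The gradients of $u$ and $f$ vanish at the origin. Finally, the marked cold oscillator from Lemma B.1 enters $u$ only through its square, and $f$ is odd in it. This proves (a). ∎

## E. Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* For $U=m|\theta|^2/2$, the difference of two means solves $\ddot x+\gamma\dot x+mx=0$. Any rate attained with friction $\gamma$ is therefore at most $\min\{\sqrt m,\,2m/\gamma\}$.

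Let $\delta>0$. Theorem 3.1, applied with $\min\{\delta,1\}$, shows that a positive rate requires $\gamma>c(\sqrt L-\sqrt m)$. If $L\ge4m$, this gives $\lambda^*(\delta)\le4m/(c\sqrt L)$. If $L<4m$, then $\lambda^*(\delta)\le\sqrt m\le2m/\sqrt L$. Proposition 2.1 gives $\lambda^*(\delta)\ge m/(2\sqrt L)$.

For $\delta=0$, take $\gamma=\sqrt m$. Starting in $\mathcal K_d$, second moments up to time $1$ are at most $A_0d$, where $A_0$ denotes a constant depending only on $m$ and $L$. By Girsanov's theorem, the law at time $1$ has relative entropy at most $A_0d$ with respect to the nondegenerate Gaussian obtained by deleting $\nabla U$ from Eq. (1). Together with the moment bound, this gives $\mathrm{KL}(p_1(z,\cdot)\,\|\,\pi)\le A_0d$. Eq. (2) and Talagrand's inequality for the strongly log-concave measure $\pi$ now give $\lambda^*(0)\ge\sqrt m/52$. ∎

*Proof of Corollary 3.2.* Use the units and potentials from the proof of Theorem 3.1. Under $U^+$, the blocks of Eq. (3) are uncoupled. The linear part of one step is the identity plus $\epsilon$ times a stable matrix, up to terms of order $\epsilon^2$, and the remaining force is bounded. For small $\epsilon$, each block therefore has a stationary distribution $\nu_\epsilon$, with fourth moments bounded uniformly in $\epsilon$.

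The drift is globally Lipschitz, so the scheme converges to Eq. (1) on bounded time intervals. Every limit point of $\nu_\epsilon$ is thus stationary for the diffusion. By Proposition 3.1(c), $\int f\,d\nu_\epsilon>3s_0$ for all $\epsilon$ below a threshold that depends only on the block.

The coordinate $\theta_1$ has a stationary Gaussian law with mean $h\sqrt n$ and bounded variance. By uniform integrability in each component, the total second moment is at most $8d$ once $\epsilon$ is small, again independently of $d$. Hoeffding's inequality and the Gaussian tail bound now apply at each step. The union bound and the choice of $z_\pm$ proceed as in Theorem 3.1, since $8/20+1/2<1$. ∎
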